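# A Short Proof of the Convex Analysis Criterion for Blind Separation of Non-Negative Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the source identification theorem of Chan, Ma, Chi, and Wang, known as the criterion of convex analysis of mixtures of non-negative sources (CAMNS). The theorem concerns noise-free mixtures of non-negative, locally dominant sources, with a mixing matrix of full column rank and unit row sums. It identifies the sources as the extreme points of a polyhedral set built from the mean and the principal eigenvectors of the observations. The original proof establishes the equality of two affine hulls, and then solves a least-squares fitting problem by means of a trace maximization theorem. We replace both steps by a rank count: subtracting the mean lowers the rank of the data by at most one. The resulting proof involves no optimization, and it gives the full theorem under the original assumptions.

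**Index Terms:** Blind separation, Non-negative sources, Local dominance, Extreme points, Matrix rank

## I. INTRODUCTION

Non-negative blind source separation (nBSS) is the recovery of non-negative signals, such as images or spectra, from linear mixtures with unknown weights. Chan, Ma, Chi, and Wang [1] introduced a deterministic approach to it, called convex analysis of mixtures of non-negative sources (CAMNS); see also their later account [2]. Its key assumption is *local dominance*, which asks that each source be the only active one at some sample. Their main theorem [1, Theorem 1] applies to noise-free data, when the mixing matrix has full column rank and unit row sums. It says that the sources are the extreme points of the non-negative part of an affine set fitted to the observations.

One line of related work studies local dominance under the names of separability and the anchor word condition [3], [4]. Under this condition, a linear combination of non-negative sources is non-negative only if its coefficients are. That observation is the heart of [1, Lemma 2]. It also appears in the work of Ding *et al.* [5], Katz-Samuels and Scott [6], and Fisher *et al.* [7]. In a similar vein, Srisoparp and Ponnoprat [8, Theorem 1] show that a separable non-negative basis of a subspace is unique up to order and scaling. These statements concern the span of the sources. The CAMNS theorem also requires a link between the sources and the particular affine set computed from the data.

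A second line of work, simplex-structured matrix factorization, uses that link for dimension reduction. For example, Lin *et al.* [9] take the equality of the data and factor affine hulls from [1], and then transfer their problem to the unit simplex. Abdolali *et al.* [10, Sec. 3.1] use the familiar fact that centered noise-free data have a column space of dimension one less than the number of factors. In [1] the link occupies most of the proof. The two affine hulls are shown to be equal by two inclusions. The fitted set is then shown to solve a least-squares problem, through a reduction to trace maximization over semi-orthogonal matrices.

In this paper we obtain the link directly. With $N$ sources, the data matrix has rank $N$, so the centered data matrix has rank at least $N-1$. Its $N-1$ principal directions are therefore combinations of source differences, and there are just enough of them to span all such combinations. The proof thus needs neither the affine hull of the observations nor the least-squares problem.

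The contribution is this shorter route, and we know of no simpler complete proof. The theorem and the sign argument at the dominant samples are due to [1]. The linear algebra is standard, and we claim no novelty for the rank of centered data or for the use of unit simplex coordinates.

Section II fixes the model, and Section III recalls two facts on extreme points. Section IV contains the proof and compares it with the original. Section V derives two other forms of the criterion, and Section VI concludes.

## II. SIGNAL MODEL AND ASSUMPTIONS

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathbf 1$, $\mathbf e_i$ | Vector of ones, $i$th standard basis vector |
| $\mathbf z\succeq\mathbf 0$ | Every entry of $\mathbf z$ is non-negative |
| $z[n]$ | The $n$th entry of a signal $\mathbf z\in\mathbb R^L$ |
| $\mathcal R(\mathbf B)$ | Column space of $\mathbf B$ |
| $\Delta$ | Unit simplex $\{\boldsymbol\theta\in\mathbb R^N : \boldsymbol\theta\succeq\mathbf 0,\ \mathbf 1^T\boldsymbol\theta=1\}$ |

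Collect the sources in $\mathbf S=[\mathbf s_1,\dots,\mathbf s_N]\in\mathbb R^{L\times N}$ and the observations in $\mathbf X=[\mathbf x_1,\dots,\mathbf x_M]\in\mathbb R^{L\times M}$. The mixing model is $\mathbf x_i=\sum_j a_{ij}\mathbf s_j$, that is,

$$
\mathbf X=\mathbf S\mathbf A^T, \tag{1}
$$

where $\mathbf A=(a_{ij})\in\mathbb R^{M\times N}$ is unknown. The assumptions are those of [1]:

- **(A1)** *Non-negativity:* $\mathbf s_j\succeq\mathbf 0$ for every $j$.
- **(A2)** *Local dominance:* every source $i$ has a sample $\ell_i$ with $s_i[\ell_i]>0$ and $s_j[\ell_i]=0$ for all $j\ne i$.
- **(A3)** *Unit row sums:* $\mathbf A\mathbf 1=\mathbf 1$.
- **(A4)** *Full column rank:* $\operatorname{rank}\mathbf A=N\le M$.

The samples $\ell_i$ are unknown, and $\mathbf A$ may have negative entries.

The affine set fitting procedure of [1, Eqs. (16)–(17)] computes

$$
\mathbf d=\frac1M\sum_{i=1}^M\mathbf x_i,\qquad
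\mathbf U=\mathbf X-\mathbf d\mathbf 1^T,\qquad
\mathbf C=[\mathbf q_1,\dots,\mathbf q_{N-1}]. \tag{2}
$$

Here $\mathbf q_1,\dots,\mathbf q_{N-1}$ are orthonormal eigenvectors of $\mathbf U\mathbf U^T$ for its $N-1$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_{N-1}$. Any such choice is allowed when eigenvalues repeat. For $N=1$, the matrix $\mathbf C$ has no columns and $\mathcal R(\mathbf C)=\{\mathbf 0\}$. We use (2) only as a definition, and assume no optimality property of it.

## III. BASIC FACTS ON EXTREME POINTS

A point $\mathbf z$ of a convex set $\mathcal K$ is *extreme* if $\mathbf z=t\mathbf y+(1-t)\mathbf y'$, with $\mathbf y,\mathbf y'\in\mathcal K$ and $0<t<1$, forces $\mathbf y=\mathbf y'=\mathbf z$. Two textbook consequences of this definition are all the convex analysis that we need.

**Lemma 1.** *(a) The extreme points of $\Delta$ are $\mathbf e_1,\dots,\mathbf e_N$. (b) A one-to-one affine map $f$ carries the extreme points of a convex set $\mathcal K$ onto those of $f(\mathcal K)$.*

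Both facts are verified in Appendix A.

## IV. THE nBSS CRITERION BY A RANK COUNT

We can now prove the main theorem of [1].

**Theorem 1 (CAMNS criterion [1]).** *Assume (1) and (A1)–(A4), and let $(\mathbf C,\mathbf d)$ be given by (2). Then*

$$
\mathcal S=\{\mathbf x\in\mathbb R^L : \mathbf x=\mathbf C\boldsymbol\alpha+\mathbf d\succeq\mathbf 0,\ \boldsymbol\alpha\in\mathbb R^{N-1}\} \tag{3}
$$

*is the convex hull of the sources, and it has exactly $N$ extreme points, namely $\mathbf s_1,\dots,\mathbf s_N$.*

*Proof:* By (A2), entry $\ell_i$ of $\mathbf S\boldsymbol\theta$ is $s_i[\ell_i]\,\theta_i$, a positive multiple of $\theta_i$. Hence $\mathbf S$ is one-to-one and, in view of (A1),

$$
\mathbf S\boldsymbol\theta\succeq\mathbf 0\iff\boldsymbol\theta\succeq\mathbf 0. \tag{4}
$$

By (A3), each $\mathbf x_i$, and hence their mean $\mathbf d$, has the form $\mathbf S\boldsymbol\theta$ with $\mathbf 1^T\boldsymbol\theta=1$. The columns $\mathbf x_i-\mathbf d$ of $\mathbf U$ therefore lie in the $(N-1)$-dimensional space $\mathcal V=\{\mathbf S\boldsymbol\theta : \mathbf 1^T\boldsymbol\theta=0\}$.

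By (A4), $\mathbf X=\mathbf S\mathbf A^T$ has rank $N$. Since $\mathbf X-\mathbf U=\mathbf d\mathbf 1^T$ has rank at most one,

$$
\operatorname{rank}(\mathbf U\mathbf U^T)=\operatorname{rank}\mathbf U\ge N-1. \tag{5}
$$

So for each $k\le N-1$ we have $\lambda_k>0$, and $\mathbf q_k=\mathbf U(\mathbf U^T\mathbf q_k/\lambda_k)\in\mathcal V$. These $N-1$ orthonormal vectors must span $\mathcal V$, which gives

$$
\mathbf d+\mathcal R(\mathbf C)=\mathbf d+\mathcal V=\{\mathbf S\boldsymbol\theta : \mathbf 1^T\boldsymbol\theta=1\}. \tag{6}
$$

By (4) and (6), $\mathcal S=\mathbf S\Delta$, the convex hull of the sources. As $\mathbf S$ is one-to-one, Lemma 1 shows that its extreme points are the $N$ distinct vectors $\mathbf S\mathbf e_i=\mathbf s_i$. ∎

Table I sets this argument beside the original one.

**TABLE I. The steps of the two proofs.**

| Task | Proof in [1] | Proof above |
|---|---|---|
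| Place the observations in the source affine hull | Unit row sums | Same |
| Place the source affine hull in that of the observations | Solve $\mathbf A^T\boldsymbol\theta=\boldsymbol\beta$ and check the coefficient sum | Not needed |
| Justify $\mathbf d$ | Compute projection errors and minimize a quadratic | Immediate from the first row |
| Justify $\mathbf C$ | Reduce to trace maximization and cite its solution | The rank bound (5) and a dimension count |
| Impose non-negativity | Signs at the dominant samples | Same |
| Find the extreme points | Standard fact on simplices | Same (Lemma 1) |

Two remarks complete the comparison.

1) The trace maximization step in [1] rests on Ky Fan's maximum principle [11]. Our proof neither invokes nor reproves that principle. Its only spectral input is that a positive semidefinite matrix of rank $r$ has $r$ positive eigenvalues. This is immediate from the diagonalization already needed to define $\mathbf C$.

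2) The longer argument in [1] has a separate benefit. It shows that (2) is a best least-squares fit for arbitrary data, which motivates using (2) under noise. That statement is not part of Theorem 1, and we do not prove it.

## V. OTHER FORMS OF THE CRITERION

This section covers two further formulations used in [1]. Neither is needed for the proof above.

### A. The Least-Squares Form

One may prefer to define the fitted pair as an arbitrary solution of

$$
\min_{\tilde{\mathbf C},\,\tilde{\mathbf d}}\ \sum_{i=1}^M\ \min_{\boldsymbol\alpha\in\mathbb R^{N-1}}\|\mathbf x_i-\tilde{\mathbf C}\boldsymbol\alpha-\tilde{\mathbf d}\|_2^2, \tag{7}
$$

where $\tilde{\mathbf d}\in\mathbb R^L$ and $\tilde{\mathbf C}\in\mathbb R^{L\times(N-1)}$ has orthonormal columns. The criterion holds with this definition too, again without trace maximization.

**Proposition 1.** *Under (1) and (A1)–(A4), the pair in (2) solves (7), and every solution of (7) defines the same set $\mathcal S$ in (3).*

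The reason is that the fit is exact; see Appendix B.

### B. The Reduced-Dimension Form

The geometric algorithms of [1] search for extreme points in $\mathbb R^{N-1}$. They rely on the following correspondence, from [1, Theorem 2].

**Theorem 2 (Alternate CAMNS criterion [1]).** *Under the hypotheses of Theorem 1, the set*

$$
\mathcal F=\{\boldsymbol\alpha\in\mathbb R^{N-1} : \mathbf C\boldsymbol\alpha+\mathbf d\succeq\mathbf 0\}
$$

*has exactly $N$ extreme points $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N$, which can be numbered so that $\mathbf C\boldsymbol\alpha_i+\mathbf d=\mathbf s_i$.*

*Proof:* The affine map $\boldsymbol\alpha\mapsto\mathbf C\boldsymbol\alpha+\mathbf d$ is one-to-one and takes $\mathcal F$ onto $\mathcal S$. Apply Lemma 1(b) and Theorem 1. ∎

## VI. CONCLUSION

We have proved the CAMNS criterion for the noise-free model under its original assumptions (A1)–(A4). A rank count shows that the fitted affine set consists of the source combinations whose coefficients sum to one. Local dominance then identifies its non-negative part with the unit simplex. The identification theorem therefore does not depend on the optimization theory through which it was first derived.

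## APPENDIX

### A. Proof of Lemma 1

(a) Let $\mathbf e_i=t\mathbf y+(1-t)\mathbf y'$ with $\mathbf y,\mathbf y'\in\Delta$ and $0<t<1$. Non-negativity makes $\mathbf y$ and $\mathbf y'$ vanish outside entry $i$, so both equal $\mathbf e_i$. Any $\boldsymbol\theta\in\Delta$ other than $\mathbf e_1,\dots,\mathbf e_N$ has an entry $0<\theta_i<1$. It is not extreme, because

$$
\boldsymbol\theta=\theta_i\mathbf e_i+(1-\theta_i)\mathbf y,\qquad \mathbf y=\frac{\boldsymbol\theta-\theta_i\mathbf e_i}{1-\theta_i}\in\Delta .
$$

(b) Since $f$ is affine and one-to-one, $\mathbf z=t\mathbf y+(1-t)\mathbf y'$ is equivalent to $f(\mathbf z)=tf(\mathbf y)+(1-t)f(\mathbf y')$. Likewise, $\mathbf y=\mathbf y'=\mathbf z$ is equivalent to $f(\mathbf y)=f(\mathbf y')=f(\mathbf z)$. Hence $\mathbf z$ is extreme in $\mathcal K$ exactly when $f(\mathbf z)$ is extreme in $f(\mathcal K)$. ∎

### B. Proof of Proposition 1

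By (6) and (A3), every $\mathbf x_i$ lies in $\mathbf d+\mathcal R(\mathbf C)$. Thus $(\mathbf C,\mathbf d)$ has zero error and solves (7).

Any solution $(\tilde{\mathbf C},\tilde{\mathbf d})$ then also has zero error. Its affine set $\tilde{\mathbf d}+\mathcal R(\tilde{\mathbf C})$ contains every $\mathbf x_i$, hence their mean $\mathbf d$, and so equals $\mathbf d+\mathcal R(\tilde{\mathbf C})$. It follows that $\mathcal R(\tilde{\mathbf C})\supseteq\mathcal R(\mathbf U)\supseteq\mathcal R(\mathbf C)$, where the last inclusion was shown after (5). The two outer spaces have dimension $N-1$, so they are equal. The two affine sets therefore coincide, and so do their non-negative parts. ∎
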